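\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\tp}{^{\mathrm{T}}}

\title{A Short Convergence Proof for Stochastic Online Optimization\\ with Approximate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Zeilinger and Muehlebach proved an $\mathcal{O}(1/\sqrt{T})$ convergence rate for an online quasi-Newton method with biased gradients and smooth non-convex losses. Their proof moves the analysis into the metric of the previous Hessian estimate and then back again. We give a proof of less than one page that stays in the current metric. It bounds the bias for each sample by the Cauchy--Schwarz inequality, and it bounds the noise by subtracting two linear systems. It needs no auxiliary lemma, no recursion for the inverse Hessian estimate, and no separate treatment of the first iteration. The assumptions, the step size and the leading constant are unchanged, and the lower-order term becomes smaller. The same proof covers sliding-window averages and, with one line changed, gives the sharp limit on the modeling error.
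\end{abstract}

\section{Introduction}
A robot that improves its controller during operation needs the gradient of its loss, and this gradient depends on dynamics that are only roughly known. \citet{ma2026} showed that a rough model can be enough. Their method takes both a gradient and a curvature estimate from the model, and their main theorem quantifies how much the modeling error slows convergence. This article gives a simpler proof of that theorem.

\subsection{Motivation}
The method has been run on a table tennis robot \citep{ma2026}, and later on a magnetic continuum robot and a levitator \citep{magnetic2026}. The later work averages the curvature over a sliding window, whereas the original proof rests on a recursion for the average over the whole past. It is therefore useful to have a proof that shows which property of the average is responsible for convergence.

\subsection{Online Learning}
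At iteration $t$, a learner chooses parameters $\omega_t$, draws a sample $\zeta_t$, and incurs the loss $f(\omega_t;\zeta_t)$. For non-convex losses, progress is measured by the average squared gradient of the expected loss. For stochastic gradient descent, this average is bounded by summing the descent inequality over $t$, and the terms that are linear in the gradient noise vanish in expectation \citep{ghadimi2013,bottou2018}.

Two features separate the present setting from this standard case. The gradient estimate is biased, and it is multiplied by a matrix $A_t^{-1}$ that depends on the same sample $\zeta_t$. Because of the second feature, the noise terms no longer have mean zero.

\subsection{Related Work}
The only earlier proof of the theorem that we know is in Appendix~A of \citet{ma2026}. It expands $A_t^{-1}$ around $A_{t-1}^{-1}$ (their Proposition~A.1) and controls the remainder with two spectral norm estimates. It then transfers the modeling error to the metric of $A_{t-1}^{-1}$ (their Lemma~A.1), applies the Peter--Paul inequality, and converts the result back to the metric of $A_t^{-1}$. The expansion is singular at $t=1$, so the first iteration has its own calculation.

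The dependence between step size and gradient is well studied for adaptive methods, and we borrow two ideas from that literature. \citet{ward2020} and \citet{defossez2022} replace the newest term of the AdaGrad accumulator by a quantity that is known before the sample is drawn. \citet{chen2019} split off the centered noise and bound its effect by the oscillation of consecutive step sizes. These three works treat unbiased gradients with scalar or diagonal step sizes, so their results do not contain the theorem.

For biased gradients and general preconditioners, \citet{surendran2024} assume a lower bound on the expected inner product of gradient and search direction, which they verify for AdaGrad and RMSProp with bounded stochastic gradients. In our setting, such a lower bound is exactly what has to be proved. In a study of clipping, \citet{fang2026} separate bias from noise while keeping the current preconditioner, as we do. They identify the covariance of preconditioner and noise as the obstacle to convergence for general preconditioners.

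\subsection{Contribution}
Our tools are elementary and individually known. The simplification comes from observing that the true gradient and the bias need no decoupling from $A_t$. The modeling error assumption already makes their contribution nonnegative for \emph{every} admissible value of $A_t$. Only the noise has to be decoupled, and there the comparison matrix disappears in expectation, so nothing has to be converted back. This has the following consequences:
\begin{itemize}
\item The theorem follows at full strength from two short estimates and the descent inequality. Table~\ref{tab:comparison} lists the steps that drop out.
\item The factor $\lambda(\ln T+2)$ in the lower-order term becomes $(\lambda-1)(\ln T+1)$, which vanishes for gradient descent.
\item No relation between $A_t$ and $A_{t-1}$ is used. The averaging rule enters the bound only through the weight of the newest sample.
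\end{itemize}

\begin{table}[ht]
\centering
\caption{Steps of the two proofs, apart from summing the descent inequality.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{\citet{ma2026}} & \textbf{This article}\\
\midrule
Expansion of $A_t^{-1}$ & Proposition A.1 & not needed\\
Dependence on $\zeta_t$ & two matrix norm estimates & one vector estimate\\
Modeling error & Lemma A.1 and Peter--Paul & Cauchy--Schwarz\\
Return to the metric of $A_t^{-1}$ & comparison with factor $t/(t-1)$ & not needed\\
First iteration & separate calculation & not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Structure}
Section~\ref{sec:setting} states the algorithm, the assumptions, the theorem and two corollaries. Section~\ref{sec:interpretation} explains the role of the two estimates with an example for each, and Section~\ref{sec:conclusions} concludes. The complete proof of the theorem is in Appendix~\ref{app:proof}, which can be read directly after the statement.

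\section{Problem Setting: Online Learning with Approximate Gradients}
\label{sec:setting}
Let $\zeta_1,\zeta_2,\dots$ be independent copies of a random variable $\zeta$, and let $F(\omega):=\E_\zeta[f(\omega;\zeta)]\in[0,\infty)$ be the expected loss at $\omega\in\mathbb{R}^{n_\omega}$. We write $|\cdot|$ for the Euclidean norm and set $|x|_M^2:=x\tp Mx$ for a positive definite matrix $M$.\footnote{Both $F\geq0$ and this reading of $|\cdot|_M$ are the conventions used in the proof of \citet{ma2026}. The normalization of $F$ is needed because the step size depends on the value $F(\omega_1)$.} Starting from a fixed $\omega_1$, the online quasi-Newton method \citep[Algorithm~2]{ma2026} iterates
\begin{equation}
A_t=\frac1t\sum_{k=1}^t\Lambda_k,
\qquad
\omega_{t+1}=\omega_t-\eta A_t^{-1}\mathcal{F}(\omega_t;\zeta_t),
\label{eq:algorithm}
\end{equation}
where $\mathcal{F}$ is an estimate of $\nabla f$ and $\Lambda_t$ is a pseudo-Hessian. For a system with policy $\pi$, output $y$ and output loss $l$, these are
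\begin{equation*}
\mathcal{F}(\omega_t;\zeta_t)=\mathcal{L}_t\tp\nabla_y l,
\qquad
\Lambda_t=\I+\frac1\epsilon\,\mathcal{L}_t\tp\,\nabla_y^2 l\,\mathcal{L}_t+\frac\alpha\epsilon\,\nabla_\omega\pi\,\nabla_\omega\pi\tp,
\end{equation*}
where $\mathcal{L}_t$ is a model-based approximation of $\partial y_t/\partial\omega_t$ and $\epsilon,\alpha$ are tuning parameters. We will not need these formulas. We use only that $\Lambda_t$ is symmetric and determined by $\zeta_1,\dots,\zeta_t$.

The four assumptions below are those of \citet{ma2026}. Inequalities between random variables are meant almost surely, and $L,H>0$.

\begin{assumption}[$L$-Smoothness]\label{asp:smooth}
For every $\zeta$, the gradient $\nabla f(\cdot;\zeta)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{asp:variance}
At every $\omega$, both $\E_\zeta[|\nabla f(\omega;\zeta)|^2]$ and $\E_\zeta[|\mathcal{F}(\omega;\zeta)|^2]$ are at most $H^2$.
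\end{assumption}

\begin{assumption}[Bounded Hessian]\label{asp:hessian}
For some $\lambda\geq1$, we have $\I\preceq\Lambda_t\preceq\lambda\I$ for $t=1,\dots,T$.
\end{assumption}

\begin{assumption}[Modeling Error]\label{asp:error}
For some $\kappa\in[0,1)$, the iterates satisfy
\begin{equation*}
\bigl|\E_\zeta[\mathcal{F}(\omega_t;\zeta)\mid\omega_t]-\nabla F(\omega_t)\bigr|\leq\frac{\kappa}{\sqrt\lambda}\,|\nabla F(\omega_t)|,\qquad t=1,\dots,T.
\end{equation*}
\end{assumption}

The first two assumptions allow differentiation under the expectation. Hence $\nabla F=\E_\zeta[\nabla f]$ is $L$-Lipschitz, and integrating it along a segment gives the usual descent inequality
\begin{equation}
F(\omega+d)\leq F(\omega)+\nabla F(\omega)\tp d+\frac L2|d|^2.
\label{eq:descent}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:smooth}--\ref{asp:error}, the iteration~\eqref{eq:algorithm} with $\eta=\sqrt{2F(\omega_1)/(LH^2T)}$ satisfies
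\begin{equation}
\frac1T\sum_{t=1}^T\E\Bigl[|\nabla F(\omega_t)|^2_{A_t^{-1}}\Bigr]
\leq\sqrt{\frac{2LH^2F(\omega_1)}{(1-\kappa)^2T}}+\frac{(\lambda-1)H^2(\ln T+1)}{(1-\kappa)T}.
\label{eq:main}
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Theorem~2.1 of \citet{ma2026} is the same statement with the larger numerator $\lambda H^2(\ln T+2)$ in the last term, so it follows at once. Each of the next two corollaries changes one step of the proof, and we use its notation.

\begin{corollary}\label{cor:weights}
In~\eqref{eq:algorithm}, let $A_t=\sum_{k=1}^tw_{t,k}\Lambda_k$ with deterministic weights $w_{t,k}\geq0$ and $\sum_{k=1}^t w_{t,k}=1$. Then Theorem~\ref{thm:main} holds with $\sum_{t=1}^Tw_{t,t}$ in place of $\ln T+1$.
\end{corollary}
\begin{proof}
Replacing $\Lambda_t$ by $\I$ in the average now gives $B=A_t-w_{t,t}(\Lambda_t-\I)\succeq\I$. The factor $1/t$ in~\eqref{eq:stability} and~\eqref{eq:noise} becomes $w_{t,t}$, and the other steps are unchanged.
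\end{proof}

For the average of the last $\min\{t,W\}$ pseudo-Hessians, the sum is at most $\ln T+1+T/W$. A window of length $W\geq\sqrt T$ therefore keeps the rate $\mathcal{O}(1/\sqrt T)$.

\begin{corollary}\label{cor:threshold}
In Assumption~\ref{asp:error}, allow any $0\leq\kappa<2\lambda/(1+\lambda)$. Then Theorem~\ref{thm:main} holds with $\kappa(1+\lambda)/(2\lambda)$ in place of $\kappa$ in~\eqref{eq:main}.
\end{corollary}
\begin{proof}
The matrix $(A_t-\I)(\lambda\I-A_t)$ is positive semi-definite. Evaluating its quadratic form at $p$ gives the second inequality in
\begin{equation*}
2\sqrt\lambda\,|g||p|\leq|g|^2+\lambda|p|^2\leq(1+\lambda)r_t^2,
\end{equation*}
which is a classical bound of Kantorovich type \citep{greub1959}. Hence $|p||b|\leq\kappa(1+\lambda)r_t^2/(2\lambda)$, and we use this in~\eqref{eq:bias}.
\end{proof}

\section{Interpretation of the Proof as a Stability Argument}
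\label{sec:interpretation}
The proof studies a single vector, the preconditioned true gradient $p=A_t^{-1}\nabla F(\omega_t)$. It uses two properties of this vector, and the examples below show that an iteration of the form~\eqref{eq:algorithm} can fail when either is lost. The proof does not depend on these examples.

The first property is that $p$ makes an acute angle with the mean of the gradient estimate, whichever sample is drawn. This can fail exactly at the endpoint $\kappa=2\lambda/(1+\lambda)$ of Corollary~\ref{cor:threshold}. For this value of $\kappa$, take $\omega_1=0$, $\Lambda_t=\operatorname{diag}(1,\lambda)$, $a=(1,\sqrt\lambda)\tp$, $c=\Lambda_t^{-1}a$, and
\begin{equation*}
f(\omega;\zeta)=1+\sin(a\tp\omega),\qquad\mathcal{F}(\omega;\zeta)=\cos(a\tp\omega)\,(a-\kappa c).
\end{equation*}
Since $|c|=|a|/\sqrt\lambda$, the inequality in Assumption~\ref{asp:error} holds with equality. Since $c\tp(a-\kappa c)=2-\kappa(1+\lambda)/\lambda=0$, we have $a\tp\omega_t=0$ for all $t$. The left-hand side of~\eqref{eq:main} thus equals $2$ for every $T$.

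The second property is that the newest sample moves $p$ by only $\mathcal{O}(1/t)$, so that $p$ is almost uncorrelated with the noise of that sample. This is the principle behind algorithmic stability \citep{bousquet2002}, and it is where averaging is needed. Let $\zeta=\pm1$ with equal probability, and take $\omega_1=0$ and
\begin{equation*}
f(\omega;\zeta)=1+\sin\omega,\qquad\mathcal{F}(\omega;\zeta)=(1+3\zeta)\cos\omega,\qquad\Lambda_t=\frac{3+\zeta_t}{2}.
\end{equation*}
The four assumptions hold with $L=1$, $H^2=10$, $\lambda=2$ and $\kappa=0$, so $\eta^2=1/(5T)$. Without averaging, that is, with $A_t=\Lambda_t$, the iteration is the martingale $\omega_{t+1}=\omega_t-2\eta\zeta_t\cos\omega_t$. For $t\leq T$ we get $\E[\omega_t^2]\leq4\eta^2T=4/5$, and hence $\E[\cos^2\omega_t]\geq1/5$. The left-hand side of~\eqref{eq:main} is then at least $1/10$ for every $T$, although the gradient estimate is unbiased.

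\section{Conclusions}
\label{sec:conclusions}
The convergence theorem of \citet{ma2026} follows from the standard analysis of stochastic gradient descent and two further estimates, one for the bias and one for the noise. Keeping the two apart removes the recursion for the inverse and every change of metric. It also shows that the conditioning of the pseudo-Hessians sets the admissible modeling error, while the weight of the newest sample sets the cost of using that sample for both gradient and curvature.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
\begin{proof}
If $F(\omega_1)=0$, then every iterate equals the minimizer $\omega_1$ and the left-hand side of~\eqref{eq:main} is zero. So let $\eta>0$. Fix $t\in\{1,\dots,T\}$, let $\E_t$ denote expectation given $\zeta_1,\dots,\zeta_{t-1}$, and put
\begin{equation*}
g=\nabla F(\omega_t),\qquad p=A_t^{-1}g,\qquad r_t=|g|_{A_t^{-1}},\qquad v=\mathcal{F}(\omega_t;\zeta_t)=g+b+\xi,
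\end{equation*}
where $b=\E_t[v]-g$ is the bias and $\xi=v-\E_t[v]$ is the noise. Assumption~\ref{asp:hessian} gives $\I\preceq A_t\preceq\lambda\I$. With Assumption~\ref{asp:variance}, we get $|p|\leq|g|\leq H$ and $\E_t[|\xi|^2]\leq\E_t[|v|^2]\leq H^2$.

\medskip\noindent\emph{Bias.}
The eigenvalues of $A_t^{-1}$ lie in $[1/\lambda,1]$, so $|p|\leq r_t$ and $|g|/\sqrt\lambda\leq r_t$. Assumption~\ref{asp:error} then gives $|b|\leq\kappa r_t$, and therefore
\begin{equation}
p\tp(g+b)\geq r_t^2-|p||b|\geq(1-\kappa)r_t^2.
\label{eq:bias}
\end{equation}

\noindent\emph{Noise.}
Let $B=(\Lambda_1+\dots+\Lambda_{t-1}+\I)/t\succeq\I$ and $q=B^{-1}g$. Since $Bq=g=A_tp$, we have
\begin{equation}
|q-p|\leq|B(q-p)|=|(A_t-B)p|=\frac{|(\Lambda_t-\I)p|}{t}\leq\frac{(\lambda-1)H}{t}.
\label{eq:stability}
\end{equation}
The vector $q$ is determined by $\zeta_1,\dots,\zeta_{t-1}$, so $\E_t[q\tp\xi]=0$. As $\E_t[|\xi|]\leq H$, it follows that
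\begin{equation}
\E_t[p\tp\xi]=\E_t[(p-q)\tp\xi]\geq-\frac{(\lambda-1)H^2}{t}.
\label{eq:noise}
\end{equation}

\noindent\emph{Descent.}
Since $g\tp A_t^{-1}v=p\tp v$ and $|A_t^{-1}v|\leq|v|$, inequality~\eqref{eq:descent} gives
\begin{equation*}
F(\omega_{t+1})\leq F(\omega_t)-\eta\,p\tp(g+b)-\eta\,p\tp\xi+\frac{L\eta^2}{2}|v|^2.
\end{equation*}
We sum over $t$, use $F(\omega_{T+1})\geq0$, and take expectations. By~\eqref{eq:bias} and~\eqref{eq:noise},
\begin{equation*}
(1-\kappa)\sum_{t=1}^T\E[r_t^2]\leq\frac{F(\omega_1)}{\eta}+\frac{LH^2T\eta}{2}+(\lambda-1)H^2\sum_{t=1}^T\frac1t.
\end{equation*}
For the chosen $\eta$, the first two terms on the right add up to $\sqrt{2LH^2F(\omega_1)T}$. The last sum is at most $\ln T+1$. Dividing by $(1-\kappa)T$ gives~\eqref{eq:main}.
\end{proof}

\end{document}
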